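# Fair Probabilistic Multi-armed Bandit with Near-Optimal Regret and Memory Polylogarithmic in the Number of Meta-arms

Claude

*Autonomous unpublished manuscript*

***Abstract*—When N links share a band through concurrent transmissions, a fair scheduler must learn to mix K meta-arms, and K can be exponential in N. Existing algorithms with near-optimal regret keep statistics for every meta-arm. We prove that this is unnecessary. For i.i.d. bounded rewards with arbitrary unknown means and a known horizon T, our streaming fair probabilistic multi-armed bandit (SFP-MAB) algorithm has max-min regret $O(\sqrt{KT}\log^3(NKT))$ at slot T. Its memory and its worst-case computation per slot are polynomial in N and $\log(KT)$. The regret is minimax optimal up to logarithmic factors, with no polynomial loss in N. With one more logarithmic factor, the bound extends to maximizing a bounded reward under N feasible long-term constraints, where it covers both regret and constraint violation. The results are theoretical, and the polynomials have high degree.**

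***Index Terms*—Spectrum sharing, multi-armed bandit, max-min fairness, bounded memory, streaming algorithms.**

## I. Introduction

Interference cancellation allows several wireless links to use one channel at the same time. How well a link performs then depends on the whole set of links that transmit with it, and this dependence must be learned from feedback. One set rarely serves all links well, so a fair schedule mixes several sets.

Guo, Zhang, Li and Krunz [1], [2] model this task as a multi-armed bandit (MAB) whose meta-arms are the concurrent transmitting sets (CTSes). Their EFP-MAB algorithm [1] has max-min regret $O(\sqrt{KT\log T})$ and is intended for real-time use. However, it maintains a $K\times N$ table and solves a linear program with K variables in each slot. With N links there are $2^N-1$ possible CTSes, and power or rate choices add more. The experiments in [1] have $N=4$. This raises a basic question: must the size of a fair learner grow with the number of meta-arms?

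For a single reward, the answer is no. One can compare the arms one at a time with an incumbent and forget the losers [8], [9]. Under fairness, meta-arms have no such ranking. They can be ranked by assigning prices to the links, but exploration that is cheap at one price vector can be very expensive at another.

For example, let one meta-arm have means $(1/2,1/2)$ and let all others have means $(1/2\pm\varepsilon,0)$. The prices $(1,0)$ are nearly optimal for the dual program, and under them all meta-arms are nearly tied. Separating them takes about $K/\varepsilon^2$ slots. Link 2 receives nothing in these slots, and no later schedule makes up the loss. Balancing this loss against $\varepsilon T$ gives only $K^{1/3}T^{2/3}$.

A second difficulty is that cutting-plane methods try about N price vectors. A learner with little memory has to measure the meta-arms again for each of them.

### A. Contributions

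We overcome both difficulties for i.i.d. bounded rewards and a known horizon. Throughout, $L=\lceil\log_2(2NKT)\rceil$.

(1) SFP-MAB has max-min regret $O(L^3\sqrt{KT})$ with $\mathrm{poly}(N,L)$ memory and computation per slot (Theorem 1). No interference model is assumed. When all CTSes are allowed, both resources fall from exponential to polynomial in N.

(2) With the same resources, a reward in $[0,1]$ can be maximized under N feasible long-term constraints, with regret and violation $O(L^4\sqrt{KT})$ (Theorem 2). Strict feasibility is not needed. This covers minimum selection fractions and gives a bounded-memory algorithm for bandits with knapsacks.

(3) A simpler variant stores only $O(NL^3)$ meta-arms and has max-min regret $O(NL^4\sqrt{KT})$ (Theorem 3).

## II. Related Work

Max-min bandits are a case of bandits with concave rewards. For these, Agrawal and Devanur [3] gave near-optimal optimistic algorithms, building on bandits with knapsacks [4]. Related objectives are studied in [6], [7]. The optimistic algorithms in [1]–[3] keep estimates for every arm. Primal–dual methods [5] avoid solving a linear program in each slot, but they still keep a weight for every arm.

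For scalar rewards, Liau et al. [8] obtained near-optimal regret in constant space. Agarwal, Khanna and Patil [9] determined how regret depends on the number of passes over the arms. Peng and Rubinstein [10] gave low-memory expert algorithms against oblivious adversaries, and showed that adaptive adversaries force memory of about $\sqrt K$. Link prices react to the learner, so these algorithms cannot simply be inserted into a primal–dual scheme. To our knowledge, no earlier algorithm for general max-min or constrained bandits has $\sqrt T$ regret with memory polylogarithmic in K.

Multi-pass algorithms for linear programming [12], [13] use little memory, but they read each constraint exactly and pay no regret for reading it. We borrow the following tools:

- sampling and reweighting of constraints, due to Clarkson [11] and used for streaming in [13], [21];
- the method of inscribed ellipsoids [14] (cutting planes under bandit noise appear in [17]);
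- the log-barrier optimality condition that underlies inverse-gap exploration [15];
- dyadic lazy updates from robust interior point methods [16];
- the inexact Newton level-set method [18], for Theorem 2.

The new ingredients are a center at which exploration can be repaid without loss in N, and a schedule of noisy passes whose total cost is within logarithmic factors of one accurate pass.

## III. System Model and Problem Formulation

### A. System Model

There are N links and K meta-arms $A_1,\dots,A_K$, which the scheduler addresses by index. In slot t it plays one meta-arm $i_t$ and observes a reward vector $r_t\in[0,1]^N$, such as the links' acknowledgments. Given the past, $r_t$ is drawn from a fixed unknown distribution attached to $i_t$, with mean $g_{i_t}$. The coordinates of $r_t$ may be dependent. The vectors $g_1,\dots,g_K\in[0,1]^N$ are arbitrary. The scheduler knows N, K and T.

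### B. Problem Formulation

*1) Max-min Fairness Objective:* Let $\Delta$ be the probability simplex in $\mathbb R^N$, and let p range over distributions on $[K]$. By linear programming duality, the optimal fair throughput is

$$v=\max_p\min_a\sum_i p_i\,g_{i,a}=\min_{w\in\Delta}\max_i\langle w,g_i\rangle. \tag{1}$$

We define the regret as

$$R_T=Tv-\min_a\sum_{t=1}^T r_{t,a}. \tag{2}$$

By Jensen's inequality, $\mathbb E[R_T]$ is at least the expected regret used in [1].

*2) Total Reward Maximization Subject to Fairness Constraints:* Here a play of i returns a random pair $(\tilde f_t,\tilde c_t)\in[0,1]\times[-1,1]^N$ with unknown mean $(f_i,c_i)$. We assume that the following program is feasible:

$$\mathrm{OPT}=\max\Big\{\sum_i p_if_i:\ \sum_i p_ic_i\ge0\Big\}. \tag{3}$$

The constrained problem of [1] has $\tilde f_t=\frac1N\sum_a r_{t,a}$ and $\tilde c_{t,a}=\mathbb I(a\in A_{i_t})-d_a$, where $d_a$ is the minimum selection fraction of link a.

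## IV. Streaming Fair Probabilistic Multi-armed Bandit Algorithm

SFP-MAB first explores by scanning the meta-arms repeatedly. It then uses the few meta-arms it has stored to compensate the links that exploration left behind.

**Slacks and records.** A *price point* is a pair $y=(w,\lambda)\in\Delta\times\mathbb R$, and we write $\lambda_y$ for its last entry. We identify price points with vectors $(w_1,\dots,w_{N-1},\lambda)\in\mathbb R^N$. The *slack* of meta-arm i is

$$s_i(y)=\lambda-\langle w,g_i\rangle .$$

A *record* $(i,\ell,\eta)$ consists of a meta-arm, a vector $\ell\in[0,1]^N$ and a radius $\eta$. Its estimated slack is $\bar s(y)=\lambda-\langle w,\ell\rangle$. The record is *valid* if $g_i-\eta\le\ell\le g_i$ in every coordinate, in which case

$$s_i\le\bar s\le s_i+\eta. \tag{4}$$

The memory S is a list of records. It defines the polyhedron P of price points at which all stored estimated slacks are nonnegative. Let $\hat v=\min_{y\in P}\lambda_y$.

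**The center.** A sublist $U\subseteq S$ will hold a uniform sample of the meta-arms. Let $\mathbb B$ be the unit ball of $\mathbb R^N$. At scale $\mu$, we maximize the concave function

$$\Phi(y,Q)=\ln\det Q+\frac N{|U|}\sum_{\alpha\in U}\ln\bar s_\alpha(y)-\frac{N\lambda_y}{\mu} \tag{5}$$

over all ellipsoids $y+Q\mathbb B\subseteq P$ with Q positive definite. The optimal y is the *center*. It is recomputed whenever S or $\mu$ changes.

For an affine function $\varphi$, let $\mathrm{wd}(\varphi)$ be the maximum of $\varphi-\varphi(y)$ on the optimal ellipsoid. A record is a *cut* if $\bar s(y)<\mathrm{wd}(\bar s)/2$.

**Subroutines.**

- READ$(i,\eta)$ plays i for $8L/\eta^2$ slots. It returns the record with radius $\eta$ and $\ell=\max\{\hat g-\eta/2,0\}$, where $\hat g$ is the average reward in these slots.
- TEST$(i,x,\theta)$ calls READ$(i,\eta)$ for $\eta=1/2,1/4,\dots$. It continues as long as $\eta>\theta$ and the latest record has $\bar s(x)<2\eta$.
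- SETTLE runs while some stored record $(i,\ell,\eta)$ has $\eta>\mu$ and $\bar s(y)<2\eta$ at the current center. It halves that $\eta$, calls READ$(i,\eta)$, and replaces $\ell$ by the coordinatewise maximum of the old and new vectors.
- A *$\gamma$-sample* from a distribution on $[K]$ consists of $64NL/\gamma$ independent draws. Each drawn i is stored as the record $(i,0,1)$.

**Parameters.** Let M be the least power of two with $M\ge2^{15}NL^2$, and let $\sigma=200N^2M^2L^2$. Let $\mu_*$ be the least power of two with $\mu_*\ge CL\sqrt{K/T}$, where C is a large absolute constant.

If $K<N\sigma$, the full table already has size $\mathrm{poly}(N,L)$, and we use the optimistic rule of [1], [3]. Otherwise we use Algorithm 1. If $\mu_*>1/2$, the regret bound is trivial and Algorithm 1 plays arbitrarily.

---

**Algorithm 1** SFP-MAB

1. Store a $1/(NM^2)$-sample U from the uniform distribution on $[K]$.
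2. For each epoch $\mu=1/2,1/4,\dots,\mu_*$, set $n=\min\{M,1/(2\mu)\}$ and $\rho=n\mu$, and run Step 3.
3. For $k=1,\dots,n$, run Steps 4–8.
4. Call SETTLE, and let y be the resulting center.
5. *Screening pass.* If $\rho<1/2$, run TEST$(i,y,\rho)$ for $i=1,\dots,K$. As soon as any read returns a cut, store it, abandon the pass and return to Step 4.
6. Set $y_k=y$. Let $b_k$ be the largest power of two dividing k, and let $x_k$ be the average of $y_{k-b_k+1},\dots,y_k$.
7. *Block pass.* For $i=1,\dots,K$, run TEST$(i,x_k,\rho/b_k)$. If its last record has $\bar s(x_k)<-\mu$, *flag* i, call READ$(i,\mu)$, and use the new record to compute
$$\omega_i=\Big\lceil\exp\Big(-\frac1{L\rho}\sum_{j\le k}\big(\bar s(y_j)+\mu\big)\Big)\Big\rceil .$$
8. Store a $1/M$-sample of the flagged meta-arms, if there are any, with probabilities proportional to $\omega_i$. It is drawn by reservoir sampling during Step 7.
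9. *Repayment.* Suppose that the epochs used $t_0$ slots and collected the reward vector X. Find a distribution p on S maximizing $\min_a\{X_a+(T-t_0)\sum_\alpha p_\alpha\ell_{\alpha,a}\}$. Draw every remaining play from p.

---

An epoch seeks price points whose average has slack at least about $-\mu$ for every meta-arm. A block of b steps has weight $b/n$ in this average, so it only needs to be checked to accuracy $n\mu/b$. The barrier term in (5) makes a pass at accuracy $\theta$ cost about $K/\theta$ in regret. The $n/b$ passes for blocks of length b therefore cost about $K/\mu$ in total, regardless of N.

### A. Performance Analysis under Max-min Fairness Objective

**Theorem 1.** *In every environment of Section III-A, SFP-MAB satisfies $R_T=O(L^3\sqrt{KT})$ with probability at least $1-1/T$, and hence also in expectation. It keeps statistics for $O(N^5L^6)$ meta-arms. Its memory and its computation between consecutive slots are $\mathrm{poly}(N,L)$ in the worst case.*

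Remark 1: If all links receive the same reward, the problem is an ordinary K-armed bandit. Thus $\Omega(\sqrt{KT})$ regret is unavoidable for $T\ge K\ge2$, even with unlimited memory [19]. Theorem 1 matches this bound, and that of EFP-MAB, up to logarithmic factors. Its proof is in Section VI-A.

### B. Performance Analysis under Total Reward Maximization Subject to Fairness Constraints

**Theorem 2.** *Suppose that (3) is feasible. There is an algorithm with the resource bounds of Theorem 1, and a bound $V=O(L^4\sqrt{KT})$, such that with probability at least $1-1/T$,*

$$\sum_{t\le T}\tilde f_t\ge T\cdot\mathrm{OPT}-V\qquad\text{and}\qquad\sum_{t\le T}\tilde c_{t,a}\ge-V\quad\text{for every }a.$$

Remark 2: For the constrained problem of [1], the total-throughput regret is $O(NL^4\sqrt{KT})$, and link a is scheduled in at least $d_aT-V$ slots. EFP-MAB has the same regret up to logarithmic factors. It also meets the quotas in expectation, which Theorem 2 does not claim. The proof is in Section VI-B.

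Remark 3: Consider bandits with knapsacks with a null action, costs in $[0,1]^N$, and a budget $B\in[V,T]$ for each resource. Take $\tilde c_{t,a}$ to be $(B-V)/T$ minus the cost in resource a. With probability at least $1-1/T$, no budget is exceeded and the reward is at least $(1-V/B)\,\mathrm{LP}-V$. Here LP is the total reward of the usual linear programming benchmark [4].

### C. Analysis of Computational Complexity

There are at most L epochs. On the clean event defined in Section VI-A, each has at most M cuts, and every weight is at most $2e^{200}K$. If either limit is exceeded, the algorithm stops learning and plays arbitrarily. Hence we always have

$$|S|\le64N^2M^2L+64NM^2L^2+ML\le\sigma=O(N^4L^6). \tag{6}$$

Besides S, the algorithm holds X, at most M price points, one reservoir and the state of one test. Every test uses at least one slot. Between two slots it therefore performs $\mathrm{poly}(N,L)$ operations and solves $O(1)$ convex programs of size $\mathrm{poly}(N,L)$. As in [1], we describe these programs as solved exactly; Section VI-D treats finite precision. Unstored meta-arms are accessed only through $O(NL^3)$ sequential passes.

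The large powers of N come from the samples, whose purpose is to remove N from the regret. Without them, we obtain a smaller learner.

**Theorem 3.** *In Algorithm 1, let U consist of one arbitrary meta-arm, set $n=1$, and omit Steps 7 and 8. Let $\mu_*$ be the least power of two that is at least $CNL^2\sqrt{K/T}$. For every K, this variant stores $O(NL^3)$ records, and it has $R_T=O(NL^4\sqrt{KT})$ with probability at least $1-1/T$.*

## V. Conclusion and Future Work

For stochastic rewards and a known horizon, fair scheduling can be learned at the minimax rate, up to logarithmic factors, with memory and per-slot computation that depend only polylogarithmically on the number of meta-arms. We have not optimized the constants or the powers of N, and we report no simulations.

Our guarantees apply at slot T, and a link may fall behind before repayment begins. It remains open whether the same regret can be guaranteed at every slot, or with nearly linear storage in N.

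## VI. Appendix

All constants hidden by $O(\cdot)$ are absolute, and $x_+=\max\{x,0\}$.

### A. Proof of Theorem 1

*1) The case $K<N\sigma$.* We recall the standard argument [1], [3]. Let $n_i$ count the plays of i so far. Add $c\sqrt{L/(n_i+1)}$ to each coordinate of its empirical mean, truncate at 1, and draw the next play from the solution of (1) for these vectors.

For a large constant c, with probability at least $1-1/(2T)$, these vectors always exceed the true means by an amount in $[0,2c\sqrt{L/(n_i+1)}]$. The optimistic throughput of every link is then at least v in every slot. The confidence widths of the played meta-arms sum to $O(\sqrt{KTL})$. Azuma's inequality bounds the sampling fluctuations by $O(\sqrt{TL})$. Hence $R_T=O(\sqrt{KTL})$. The same argument applied to (3) proves Theorem 2 for such K.

For larger K, we prove a slightly stronger statement, which Theorem 2 will also use.

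**Proposition 1.** *Let $K\ge N\sigma$ and $H\le T$. Run Algorithm 1 with H in place of T in $\mu_*$ and Step 9, keeping L unchanged. Put $\varepsilon_H=C_1L^3\sqrt{K/H}$ for a large constant $C_1$. With probability at least $1-T^{-2}$, every link collects at least $H(v-\varepsilon_H)$, and the algorithm finds $\bar w\in\Delta$ and a number u with*

$$\max_i\langle\bar w,g_i\rangle\le u\le v+\varepsilon_H. \tag{7}$$

If $\mu_*>1/2$, then $\varepsilon_H\ge1$, and any $\bar w$ works with $u=1$. We may therefore assume $1/T\le\mu_*\le1/2$.

*2) The clean event.* By Hoeffding's inequality, a read is invalid with probability at most $2Ne^{-4L}$.

Call a set $B\subseteq[K]$ a *wedge* if it consists of those i for which two given affine functions of $g_i$ are both positive. By Sauer's lemma, there are at most $(K+1)^{2N+2}\le e^{4NL}$ wedges. A $\gamma$-sample from $\pi$, with empirical distribution $\hat\pi$, is *good* if

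$$\pi(B)\le2\hat\pi(B)+\gamma\quad\text{for every wedge }B. \tag{8}$$

If $\pi(B)>\gamma$, the Chernoff bound gives $\Pr[\hat\pi(B)<\pi(B)/2]\le e^{-8NL}$. So a sample is good with probability at least $1-e^{-4L}$. In Step 8 we apply this conditionally on the weights, which do not depend on that reservoir's random choices.

With probability at least $1-1/(2T^2)$, the first T reads are valid and the first T samples are good. We work on this *clean event*. The bounds on exploration below hold for every initial segment of the run. They show that exploration ends within $H/2$ slots, so it needs no further reads or samples.

Records are never deleted and their vectors only increase. Thus P only shrinks, and by (4) it always contains every point at which all true slacks are nonnegative. In particular, $\hat v$ is nondecreasing and $0\le\hat v\le v$.

*3) Properties of the center.* An inscribed ellipsoid centered at y lies in $[0,1]^{N-1}\times[0,2\lambda_y]$. Hadamard's inequality gives $\det Q\le\lambda_y$, and also $\bar s_\alpha(y)\le\lambda_y$. Therefore

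$$\Phi(y,Q)\le(N+1)\ln\lambda_y-N\lambda_y/\mu, \tag{9}$$

and the maximum in (5) is attained.

**Lemma 1.** *Let y be the center, let $z\in P$, and put $q=(\lambda_z-\lambda_y)/\mu$.*

*(a) We have $\frac1{|U|}\sum_{\alpha\in U}\bar s_\alpha(z)/\bar s_\alpha(y)\le2+q$. Consequently, $\hat v\le\lambda_y\le\hat v+2\mu\le2$.*

*(b) Every affine $\varphi$ satisfies $\varphi(z)\le\varphi(y)+N(3+q)\,\mathrm{wd}(\varphi)$.*

*(c) Within an epoch, $\max\Phi$ never increases. Storing a cut lowers it by at least $1/50$.*

*Proof:* Change coordinates so that $y=0$ and $Q=I$. This only adds a constant to the logarithm of the volume. Write $\Phi(y',Q')=\ln\det Q'+\beta(y')$, where $\beta$ is concave. The feasible pairs $(y',Q')$, with $Q'$ positive semidefinite, form a convex set. First-order optimality gives, for all of them,

$$\operatorname{tr}Q'-N+\langle\nabla\beta(0),y'\rangle\le0. \tag{10}$$

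Let $m\ge0$ be the average in (a). Then $\langle\nabla\beta(0),z\rangle=N(m-1-q)$. Applying (10) to $(z,0)$ gives $m\le2+q$. Taking z with $\lambda_z=\hat v$ gives the rest of (a).

The segment $[0,z]$ is the degenerate ellipsoid $(z/2,\ zz^\top/(2|z|))$. For it, (10) gives $|z|\le N(3+q-m)\le N(3+q)$. This proves (b).

For (c), every update shrinks P and can only lower $\beta$. Adding a cut leaves $\beta$ unchanged. Let $(y',Q')$ be the new optimum and let $\delta=\beta(0)-\beta(y')-\ln\det Q'$. Concavity and (10) give

$$\delta\ge\operatorname{tr}Q'-N-\ln\det Q'. \tag{11}$$

Put $x=y'/2$. Any defining inequality $\varphi\ge0$ of the old P, with gradient h, satisfies

$$\varphi(x)^2-\langle h,x\rangle^2=\varphi(0)\varphi(y')\ge|h|\,|Q'h|\ge h^\top Q'h .$$

So $(x,(Q'+xx^\top)^{1/2})$ is feasible for the old program. Comparing its value with the old optimum, and using the concavity of $\beta$, yields

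$$\delta\ge\ln\big(1+x^\top Q'^{-1}x\big). \tag{12}$$

If $Q'$ has an eigenvalue at most $3/4$, then (11) gives $\delta\ge\ln(4/3)-1/4>1/50$.

Otherwise, scale the cut so that its gradient h has length 1, and put $d=|Q'h|\ge3/4$. The cut has value below $1/2$ at 0 and at least d at $y'$. Hence $\langle h,x\rangle\ge(d-1/2)/2$. By Cauchy–Schwarz,

$$x^\top Q'^{-1}x\ge\frac{\langle h,x\rangle^2}{h^\top Q'h}\ge\frac{(d-1/2)^2}{4d}\ge\frac1{48}.$$

Now (12) gives $\delta>1/50$. ∎

*4) Consequences of the stopping rules.* Call a center *settled* if it is the center when SETTLE ends. Each stored record then has $\eta\le\mu$ or $\bar s(y)\ge2\eta$. By (4), its meta-arm i satisfies

$$s_i(y)+\mu\ge\bar s(y)/2>0. \tag{13}$$

Similarly, the last record of a completed TEST$(i,x,\theta)$ satisfies

$$s_i(x)\ge\bar s(x)-\theta\qquad\text{or}\qquad s_i(x)\ge\bar s(x)/2>0. \tag{14}$$

In a completed screening pass no record is a cut. The last record of each meta-arm i therefore has

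$$0\le\mathrm{wd}(\bar s)\le2\bar s(y_k),\qquad\bar s(y_k)\le2\big(s_i(y_k)+\rho\big). \tag{15}$$

It follows that

$$s_i(y_k)\ge-2\rho\quad\text{for every }i. \tag{16}$$

When screening is skipped, $\rho=1/2$, and (16) holds because $\lambda_{y_k}\ge0$.

*5) Accuracy of an epoch.*

**Lemma 2.** *Let $\bar y=(\bar w,\bar\lambda)$ be the average of $y_1,\dots,y_n$ in epoch $\mu$. At the end of the epoch,*

$$v\le\max_i\langle\bar w,g_i\rangle\le\hat v+204L^2\mu .$$

*Proof:* Define

$$E_i(k)=-\sum_{j\le k}\big(s_i(y_j)+\mu\big),\qquad W_i(k)=e^{E_i(k)/(L\rho)},\qquad\Psi_k=\max_{0\le j\le k}\sum_iW_i(j).$$

Then $\Psi_0=K$. Let $F_j$ be the set flagged in step j, and let $F_0=[K]$. If $i\notin F_j$, then (14) gives $s_i(x_j)\ge-\mu-\rho/b_j$, and so

$$E_i(j)-E_i(j-b_j)\le\rho. \tag{17}$$

If $i\in F_j$ and $j\ge1$, then (4) and $j\mu\le\rho$ give $W_i(j)/e\le\omega_i\le W_i(j)+1$.

Fix $k<n$ and let $B=\{i:s_i(y_{k+1})<-\mu\}$. This is a wedge, and by (13) it contains no meta-arm stored before step $k+1$. Apply (8) to the sample of step j, or to U if $j=0$. For all $j\le k$ we obtain

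$$\sum_{i\in B\cap F_j}W_i(j)\le\frac eM(\Psi_k+K)\le\frac{2e}M\Psi_k. \tag{18}$$

Starting at k and repeatedly replacing j by $j-b_j$ reaches 0 in at most L moves. For each i, take the largest j in this chain with $i\in F_j$. By (17), $W_i(k)\le eW_i(j)$. Summing (18) over the chain gives

$$\sum_{i\in B}W_i(k)\le\frac{2e^2(L+1)}M\Psi_k .$$

In step $k+1$, weights outside B do not grow. By (16), weights in B grow by a factor of at most $e^{2/L}\le1+(e^2-1)/L$. Hence $\Psi_{k+1}\le(1+200/M)\Psi_k$, and $\Psi_n\le e^{200}K$ because $n\le M$. This also proves the limit on the weights used in Section IV-C.

Thus $E_i(n)\le L\rho(200+L)$ for every i. Dividing by n and using Lemma 1(a),

$$\langle\bar w,g_i\rangle=\bar\lambda+\mu+E_i(n)/n\le\hat v+3\mu+201L^2\mu .$$

The lower bound follows from (1). ∎

Apply Lemma 2 to the previous epoch. Every center y of epoch $\mu$ then satisfies

$$\lambda_y\ge\hat v\ge v-408L^2\mu. \tag{19}$$

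For the first epoch, (19) is trivial.

**Lemma 3.** *An epoch has at most M cuts.*

*Proof:* By (9), (19) and $\lambda_y\le2$, we have $\max\Phi\le2N+408NL^2-Nv/\mu$.

Let $w^*$ attain (1), and consider the point $\big((1-\mu)w^*+\mu\mathbf 1/N,\ v+3\mu\big)$. All its slacks are at least $2\mu$, and all its prices are at least $\mu/N$. The ball of radius $\mu/(2N^2)$ around it therefore always lies in P. This gives

$$\max\Phi\ge2N\ln(\mu/N)-3N-Nv/\mu .$$

Since $\ln(N/\mu)\le L$, the two bounds differ by at most $415NL^2\le M/50$. Lemma 1(c) finishes the proof. ∎

*6) Cost of exploration.* Given a price point z, say that one play of meta-arm i has *cost* $s_i(z)$. The next lemma bounds this cost for all remaining price points at once.

**Lemma 4.** *Epoch $\mu$ uses $O(LK/\mu^2)$ slots. Let z belong to P throughout the epoch, with $\lambda_z\le1$, and put*

$$\kappa=3+408L^2+(\lambda_z-v)_+/\mu .$$

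*Then the total cost of the epoch at z is $O(L^2K\kappa/\mu)$.*

*Proof:* By (19), $3+q\le\kappa$ at every center of the epoch. If a record of i satisfies $\mathrm{wd}(\bar s)\le2\bar s(y)$, Lemma 1(b) gives

$$s_i(z)\le\bar s(z)\le3N\kappa\,\bar s(y). \tag{20}$$

This applies to every record that is not a cut. It includes the stored records, since the ellipsoid lies in P.

*A bound for individual meta-arms.* A read of radius $\eta<1/2$, in SETTLE or in screening, follows such a record with $\bar s(y)<4\eta$. Thus $s_i(z)\le12N\kappa\eta$. This also holds for $\eta=1/2$, because $s_i(z)\le1$. Summing over the radii, the cost is

$$O(NL\kappa/\mu)\ \text{ per record in SETTLE},\qquad O(NL\kappa/\rho)\ \text{ per screening test}. \tag{21}$$

Moreover, (15) and (20) give $s_i(z)\le6N\kappa(s_i(y_j)+3\rho)$ for all i and j. When $\rho=1/2$, the same inequality follows from (16) and $s_i(z)\le1$. Averaging over a block,

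$$s_i(z)\le6N\kappa\big(s_i(x_k)+3\rho\big)\le24NM\kappa\max\{\mu,s_i(x_k)\}. \tag{22}$$

*A bound for a whole pass.* Let x be an average of settled centers of this epoch, and define

$$\chi_i(x)=\min\Big\{\frac{s_i(z)_+}{\max\{\mu,s_i(x)\}},\ 24NM\kappa\Big\}.$$

If x is a single settled center, then Lemma 1(a), (13) and $\bar s_\alpha(z)\ge s_i(z)_+$ give

$$\frac1{|U|}\sum_{i\in U}\frac{s_i(z)_+}{s_i(x)+\mu}\le2\kappa ,$$

where the sum counts the sampled meta-arms with multiplicity. The denominators are positive, so convexity extends this bound to averages. Hence the mean of $\chi_i(x)$ over U is at most $4\kappa$.

For $0<\xi<24NM\kappa$, the set $\{i:\chi_i(x)>\xi\}$ is a wedge. Integrating (8) over $\xi$ yields

$$\frac1K\sum_{i=1}^K\chi_i(x)\le8\kappa+\frac{24NM\kappa}{NM^2}\le32\kappa. \tag{23}$$

Every radius used by TEST$(i,x,\theta)$ is at least $\max\{\theta,s_i(x)/4\}$. For the first read this follows from $\theta\le1/2$ and $s_i(x)\le2$. For later reads it follows from the stopping rule and (4). The test therefore uses $O(L/\max\{\theta,s_i(x)\}^2)$ slots.

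Since $\theta\ge\mu$, the cost of the test is $O(L\chi_i(x)/\theta)$. The truncation in $\chi_i$ is justified by (21) for screening tests and by (22) for block tests. By (23), the tests of a pass at accuracy $\theta$ cost $O(LK\kappa/\theta)$ in total.

*Adding up.* An epoch has four kinds of plays.

- *Screening.* It occurs only when $n=M$, so Lemma 3 limits it to $2n$ passes. Their cost is $O(nLK\kappa/\rho)=O(LK\kappa/\mu)$.
- *Block tests.* Since $\sum_{k\le n}b_k\le nL$, their cost is $O(L^2K\kappa/\mu)$.
- *Reads of flagged meta-arms.* A flagged i has $s_i(x_k)<-\mu$. By (13), this wedge misses U. By (8), at most $K/(NM^2)$ meta-arms are flagged per step. By (22), each has $s_i(z)\le18N\kappa\rho$, so its read costs $O(LNM\kappa/\mu)$. Over at most M steps, the total is $O(LK\kappa/\mu)$.
- *SETTLE.* By (6), (21) and $K\ge N\sigma$, its cost is $O(LK\kappa/\mu)$.

Each kind also uses $O(LK/\mu^2)$ slots. For block tests this follows from $\sum_{k\le n}b_k^2\le2n^2$. For the others it follows from the counts just given. ∎

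*7) Repayment.* Sum Lemma 4 over the epochs. Since $\mu_*^2\ge C^2L^2K/H$, a large C ensures that $t_0\le H/2$. It also ensures that every z in the final P with $\lambda_z\le1$ satisfies

$$\sum_{t\le t_0}s_{i_t}(z)\le H(\lambda_z-v)_++O(L^4K/\mu_*). \tag{24}$$

For $w\in\Delta$, take $z=(w,\lambda_z)$ with $\lambda_z=\max_{\alpha\in S}\langle w,\ell_\alpha\rangle$. Then $z\in P$ and $\hat v\le\lambda_z\le1$. By (24) and Lemma 2,

$$\begin{aligned}\Big\langle w,\sum_{t\le t_0}g_{i_t}\Big\rangle+(H-t_0)\lambda_z&=H\lambda_z-\sum_{t\le t_0}s_{i_t}(z)\\&\ge H\min\{\lambda_z,v\}-O(L^4K/\mu_*)\\&\ge Hv-204L^2\mu_*H-O(L^4K/\mu_*)\\&\ge Hv-O(L^3\sqrt{KH}).\end{aligned} \tag{25}$$

By the maximal form of Azuma's inequality, with probability at least $1-1/(2T^2)$, two further bounds hold in every coordinate. First, X is at least $\sum_{t\le t_0}g_{i_t}-O(\sqrt{HL})$. Second, the rewards in Step 9 fall short of their conditional mean by $O(\sqrt{HL})$ at most.

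By duality, the program in Step 9 has value

$$\min_{w\in\Delta}\Big\{\langle w,X\rangle+(H-t_0)\max_{\alpha\in S}\langle w,\ell_\alpha\rangle\Big\}.$$

By (25), this is at least $Hv-O(L^3\sqrt{KH})$. The stored vectors are lower bounds on the true means, so every link collects at least $H(v-\varepsilon_H)$.

Finally, take $\bar w$ from the last epoch and $u=\hat v+204L^2\mu_*$. Lemma 2 and $\hat v\le v$ give (7). This proves Proposition 1. Taking $H=T$ and using Section IV-C proves Theorem 1. ∎

### B. Proof of Theorem 2

We use the parameters for $N+1$ coordinates, which changes only constants. Small K was handled in Section VI-A1. We may also assume that T exceeds a large constant times L, since the claim is otherwise trivial.

For $\tau\in[0,1]$, consider the max-min problem with reward vector $(\tilde f_t-\tau,\tilde c_t)$, whose first coordinate has index 0. Its value $v(\tau)$ is nonincreasing in $\tau$. After rescaling $[-1,1]$ to $[0,1]$ and doubling $C_1$, Proposition 1 applies to this problem.

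Start with $\tau=1$. Use stages $H=1,2,4,\dots,H_*$, where $H_*$ is the largest power of two not exceeding $T/(C_2L)$ and $C_2$ is a large constant. In stage H, make a fresh run of length H and obtain $(w,u)$ as in (7).

- If $u\ge-2\varepsilon_H$, end the stage.
- Otherwise, call the run *unsuccessful*, replace $\tau$ by $\tau+u/w_0$, and repeat.

After the last stage, make one run over all remaining slots. If an update is undefined or leaves $[0,1]$, play arbitrarily. With probability at least $1-1/T$, Proposition 1 holds for every run, and we assume this from now on.

*The level stays at least OPT.* Average (7) over an optimal solution of (3). In an unsuccessful run, this gives $w_0(\mathrm{OPT}-\tau)\le u<0$. Hence $w_0\ge|u|>0$, and the new level lies in $[\mathrm{OPT},\tau)$.

*A stage has $O(L)$ runs.* Let $(\tau,w,u)$ and $(\tau',w',u')$ be consecutive unsuccessful runs. Evaluating the problem at level $\tau$ with the prices $w'$ gives

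$$\tfrac32u\le u-\varepsilon_H\le v(\tau)\le u'-w_0'(\tau-\tau')=u'+u\,\frac{w_0'}{w_0}.$$

Dividing by $u<0$ gives $u'/u+w_0'/w_0\le3/2$. Both terms are positive, so $|u'|w_0'\le\frac9{16}|u|w_0$. In every unsuccessful run, $|u|w_0$ lies between $u^2\ge1/T$ and 1. This proves the claim. For large $C_2$, all the stages together use at most $T/2$ slots.

*The total loss.* When stage H ends, $v(\tau)\ge-3\varepsilon_H$. This remains true because $\tau$ only decreases. So in each run of stage H, every coordinate of the reward vector sums to at least $-O(H\varepsilon_H)$. For $H=1$ this is trivial. In the final run, every coordinate sums to at least $-O(T\varepsilon_{H_*})$. The total deficit of each coordinate is therefore at most

$$O\Big(L\sum_HH\varepsilon_H+T\varepsilon_{H_*}\Big)=O(L^4\sqrt{KT}).$$

Since $\tau\ge\mathrm{OPT}$ throughout, both inequalities of the theorem follow. Only $O(1)$ numbers are carried from one run to the next. ∎

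### C. Proof of Theorem 3

Lemma 1 holds for any nonempty U. With $n=1$ and $\rho=\mu$, inequality (16) and Lemma 1(a) give the conclusion of Lemma 2 directly. Hence (19) and Lemma 3 hold, and $|S|\le1+ML=O(NL^3)$.

An epoch has at most $(M+1)K$ tests. By (21), which does not use the samples, its cost is $O(N^2L^4K\kappa/\mu)$. It uses $O(NL^4K/\mu^2)$ slots. The new choice of $\mu_*$ therefore gives $t_0\le T/2$, and (24) holds with last term $O(N^2L^6K/\mu_*)$. The repayment argument now gives

$$R_T=O\big(L^2\mu_*T+N^2L^6K/\mu_*\big)=O(NL^4\sqrt{KT}).\qquad∎$$

### D. Finite Precision

Inequalities (11) and (12) hold for every inscribed ellipsoid whose objective value is $\delta$ below the optimum. Solving (5) to accuracy $2^{-cL}$, for a large constant c, therefore determines the center and all widths to within $(2NKT)^{-10}$. The ellipsoid method does this in $\mathrm{poly}(N,L)$ time [20].

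Algorithm 1 uses these quantities only in comparisons and in the weights $\omega_i$. Let it accept a strict inequality only when the computed values certify it. Then every accepted cut is a true cut, and every flagged meta-arm has $s_i(x_k)<-\mu$. The opposite inequalities acquire additive errors far below $\mu_*$, which changes only the absolute constants. The same is true of rounding the rewards, the lower estimates and p to $O(L)$ bits, and of rounding $\tau$ upward.
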